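# Arbitrarily Slow Feedback Learning Suffices in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that cannot read its forward weights during the backward pass must send errors through separate feedback weights. Fixed feedback, as in Feedback Alignment (FA), can fail. Learned feedback performs far better, but existing analyses of feedback that tracks the forward weights require it to learn much faster than they do. This paper shows that deep ReLU networks need no such separation of time scales. We derive a conservation law for arbitrary time-varying feedback, which bounds all the mismatch that the feedback ever repairs by the current size of the output layer. It follows that any positive rate of feedback learning restores the basic guarantees of gradient descent, for every depth, width, dataset and initialization. Under a mild safeguard on the learning rate, the two pathways align exactly, the loss converges, and every limit point is critical for the true loss. Separating classifiers inherit the maximum-margin bias of gradient descent. We also show that each layer can be kept $\epsilon$-aligned for time $T$, on any data stream, with about $\epsilon^{-2}\log T$ weight transports. This count is optimal, including its leading constant.

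## 1. Introduction

Backpropagation sends errors through the transposes of the forward weights. In a brain, or on hardware with separate forward and backward circuits, this requires copying every weight whenever it changes. This is the weight transport problem.

Feedback Alignment (FA) avoids the copying by fixing the feedback weights (Lillicrap et al., 2016). Robertson & Koyejo (2023) showed that FA obeys a conservation law which, after suitable initialization, keeps each layer of a ReLU network positively aligned with its feedback. They left open whether alignment leads to convergence in non-linear networks, and how far such rules share the implicit bias of gradient descent.

With fixed feedback, even near-perfect alignment does not give convergence to a critical point (Section 6). We therefore ask how much the feedback has to adapt. One might expect that it must keep pace with the forward weights, since a lag inside a feedback loop ordinarily causes instability.

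We show that any positive rate is enough. First, we extend the conservation law to arbitrary time-varying feedback. Second, we use it to prove alignment, convergence and margin maximization for arbitrarily slow feedback learning. Alignment and convergence also hold for bounded runs of a stochastic Hebbian algorithm that never copies a weight. Third, we determine the worst-case number of transports needed to maintain alignment, up to an additive term independent of the training time.

All three results come from one mechanism. Repairing a mismatch in a layer permanently increases the norm of that layer relative to the one below it. A bounded network can therefore accumulate only a finite amount of repair, and its mismatch must die out.

## 2. Related Work

The weight transport problem goes back to Grossberg (1987). FA avoids it but scales poorly to hard vision tasks (Bartunov et al., 2018). Convergence of FA has been proved for classes of linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021), for wide two-layer networks (Song et al., 2021), and for two-layer networks on specially separable data (Robertson & Koyejo, 2024). Garg & Vempala (2022) showed that it can reach poor solutions in low-rank factorization.

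A second line of work adapts the feedback. Kolen & Pollack (1994) apply identical increments and decay to both pathways, so the mismatch vanishes by construction. The weight mirror of Akrout et al. (2019) needs no matched increments. It learns from injected noise and nearly matches backpropagation on ImageNet; Kunin et al. (2020) study its stability. Goupy et al. (2025) find empirically that occasional copying also works. Existing guarantees for tracking rules either hold the forward weights fixed (Akrout et al., 2019; Lansdell et al., 2020) or make them infinitely slower, as in two-time-scale approximation (Borkar, 1997). Most recently, Casnici et al. (2026) prove tracking for a direct-feedback relative of the mirror. They assume bounded weights and let the ratio of forward to feedback learning rates tend to zero.

Our tools come from the study of homogeneous networks. Theorem 5.1 contains the balancing law of Du et al. (2018) and the layer-wise law of Robertson & Koyejo (2023; 2024), and starts from the same identity. The margin argument adapts Lyu & Li (2020), using the smoothed margin of Ji & Telgarsky (2020). For non-smooth analysis we rely on Davis et al. (2020) and Bolte & Pauwels (2021). The idea that growing norms can tune an effective learning rate appears in Arora et al. (2019), for batch normalization.

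Our new step is to use the failure of the fixed-feedback law as a monotone quantity. We know of no earlier convergence or implicit bias theorem for deep non-linear networks whose feedback tracks at an arbitrary rate, and no earlier tight bound on the number of transports.

## 3. Basic Notation

For matrices, $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$ and $\|X\|$ is the Frobenius norm. For a tuple of matrices, such as $W=(W_1,\dots,W_L)$, inner products and squared norms are summed over the tuple. A dot denotes a time derivative, and relations between derivatives hold almost everywhere. We write $X(t^-)$ for a left limit and $\mathbf 1[\cdot]$ for an indicator.

## 4. Feedback Learning: A Closer Look

Consider a network with $L\ge2$ layers of arbitrary widths and activation $\phi(s)=\max(s,\alpha s)$, where $\alpha\in[0,1]$. It computes

$$a_0=x,\qquad h_l=W_la_{l-1},\qquad a_l=\phi(h_l),\qquad f(x)=h_L .$$

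The loss is $\mathcal L(W)=\frac1n\sum_i\mathcal L_i(f(x_i))$ with $\|x_i\|\le1$. Each $\mathcal L_i$ is convex, non-negative and continuously differentiable, with $\mathcal L_i(0)\le c_0$. The output error is $e_i=\nabla\mathcal L_i(f(x_i))$.

Each layer $l\ge2$ has a feedback matrix $B_l(t)$ of the same shape as $W_l$. Suppressing the example index, the backward pass and the weight update are

$$\delta_L=e,\qquad \delta_l=A_lB_{l+1}^\top\delta_{l+1},\qquad F_l=\frac1n\sum_i\delta_la_{l-1}^\top,\qquad \dot W=-\eta(t)F. \tag{1}$$

Here $\eta(t)>0$, and $A_l$ is the diagonal matrix of gates $\phi'(h_l)$. Replacing every $B_l$ by $W_l$ turns $F$ into the backpropagation gradient $G$.

At a zero pre-activation a gate may take any value in $[\alpha,1]$. To permit sliding along kinks, we also allow averages over gate choices, using the same average in $F$ and $G$. Let $\partial\mathcal L(W)$ be the set of resulting values of $G$. This is the generalized gradient associated with backpropagation (Bolte & Pauwels, 2021). It is convex and locally bounded, has a closed graph, and equals $\{\nabla\mathcal L\}$ away from kinks. We call $W$ *critical* if $0\in\partial\mathcal L(W)$. Our results hold for every locally absolutely continuous solution of (1).

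The feedback is right-continuous, and is absolutely continuous apart from finitely many jumps in each bounded interval. Define the *mismatch* $M_l=W_l-B_l$ and the *repair*

$$R_l(t)=2\int_0^t\langle M_l,\dot B_l\rangle\,ds+\sum_{0<s\le t}\Big(\|M_l(s^-)\|^2-\|M_l(s)\|^2\Big).$$

Thus $R_l$ is the total squared mismatch removed by changes in $B_l$. Put $m=\sum_{l\ge2}\|M_l\|^2$ and $R=\sum_{l\ge2}R_l$.

We say that the feedback *tracks at rate $\lambda>0$* if every $R_l$ is non-decreasing and $R(t)-\lambda\int_0^tm\,ds$ is a submartingale. Here the initialization is fixed and the trajectory is adapted to the underlying filtration. For a deterministic rule, the second condition just says that this difference is non-decreasing. There are two main examples.

- **The weight mirror.** Its mean dynamics are $\dot B_l=\lambda(W_l-B_l)$, so $\dot R=2\lambda m$. Synapses may also have different rates, each at least $\lambda$.
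- **Occasional transport.** Each entry of $B_l$ is overwritten by its forward partner when a Poisson clock of rate $\lambda$ rings. The clocks may be shared or independent. The compensator of $R$ is $\lambda\int m$.

## 5. Theoretical Analysis

We begin with the conservation law. It places no restriction on how the feedback moves, and the data may change over time.

**Theorem 5.1.** *Along every solution of (1), and for each $l\ge2$, the following quantity is constant:*

$$\|W_l\|^2-\|W_{l-1}\|^2-\|M_l\|^2-R_l .$$

*Proof Sketch.* Homogeneity gives $\langle\dot W_{l-1},W_{l-1}\rangle=\langle\dot W_l,B_l\rangle$. Hence the motion of $W$ leaves $\|W_l\|^2-\|W_{l-1}\|^2-\|M_l\|^2$ unchanged. The motion of $B_l$ changes it by exactly $R_l$. □

Constant feedback gives the law of Robertson and Koyejo, and $B=W$ gives that of Du et al. Summing over layers yields

$$\|W_l(t)\|^2=\gamma_l+\|W_1(t)\|^2+\sum_{j=2}^l\Big(\|M_j(t)\|^2+R_j(t)\Big), \tag{2}$$

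where $\gamma_l=\|W_l(0)\|^2-\|W_1(0)\|^2-\sum_{j=2}^l\|M_j(0)\|^2$. For tracking feedback, the present norm of the output layer therefore bounds the whole history of repair in every layer.

To cover weights that grow without bound, we add a safeguard to the learning rate. Choose any $\eta_0>0$ and any $\rho>0$ with $\rho^2\ge\max_l\|W_l(0)\|^2+m(0)$, and set

$$u=\max\{\rho^2,\|W_L\|^2\},\qquad \eta=\eta_0\,(\rho^2/u)^{L-1}. \tag{3}$$

The rate equals $\eta_0$ while $\|W_L\|\le\rho$. Beyond that, it follows the usual inverse-curvature scaling for depth $L$. Both $\eta_0$ and $\rho$ can be arbitrarily large, and neither depends on $\lambda$.

**Theorem 5.2.** *Fix the data, use the learning rate (3), and suppose $\|e_i\|\le\Lambda$ throughout training. If the feedback tracks at any rate $\lambda>0$, then almost surely:*

1. *$W_l(t)-B_l(t)\to0$ for every $l\ge2$;*
2. *$\mathcal L(W(t))$ converges, and every limit point of $W(t)$ is critical.*

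*Moreover, $\int_0^\infty\eta\,dt=\infty$ and*

$$\mathbb E\int_0^\infty\eta\,\|G\|^2\,dt\;\le\;2\mathcal L(W(0))+\frac{\lambda\,m(0)}{2\eta_0}+\frac{3\mu}{\lambda}\log\frac{3v}{\rho^2}, \tag{4}$$

*where $\beta=\eta_0\rho^{2L-2}$, $\mu=L^28^{L-2}\Lambda^2\beta+\lambda Lc_0$, and $v=\max\{\rho^2,(8\mu\beta/\lambda^2)^{1/L}\}$.*

*Proof Sketch.* When $u>v$, the forward weights are slow enough that $\mathcal L+\lambda m/(4\eta)$ decreases in expectation. When $u\le v$ it may increase, at a rate proportional to $m/u$. By (2), the expected integral of $m/u$ over all such times is only logarithmic in $v$. □

The bound on the errors is automatic for the logistic, cross-entropy and Huber losses. It also holds for any loss when the output layer stays bounded, and then a large $\rho$ makes $\eta$ constant. So for a weight mirror with any constant learning rate, either the output layer is unbounded or all the conclusions hold.

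Gradient flow satisfies (4) with $\mathcal L(W(0))$ on the right. Slow feedback keeps the same $O(1/\int\eta)$ decay of the average squared gradient, with a constant of order $\lambda^{-1}\log\lambda^{-1}$ as $\lambda\to0$. Section 6 shows that the factor $\lambda^{-1}$ is necessary.

We next identify the implicit bias. Consider a scalar output, labels $y_i=\pm1$, and the logistic loss $\mathcal L_i(f)=\log(1+e^{-y_if})$.

**Theorem 5.3.** *In the setting of Theorem 5.2, the following holds almost surely on the event $\lim_t\mathcal L(W(t))<(\log2)/n$. The loss tends to zero, $\|W\|\to\infty$, and every limit point of $W/\|W\|$ is a positive multiple of a KKT point of*

$$\min_W\ \tfrac12\|W\|^2\quad\text{subject to}\quad y_if(x_i)\ge1\ \text{ for all } i,$$

*with generalized gradients as in Section 4.*

*Proof Sketch.* The proof of Theorem 5.2 shows that $m=o(\eta)$. The relative error in the update is then small enough that a slightly corrected normalized margin is monotone. □

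This is the problem that Lyu & Li (2020) found for gradient descent, under the same threshold on the loss. Neither $\lambda$ nor the initial feedback appears in it.

The conservation law also controls a discrete, noisy mirror that never copies a weight. At step $k$, draw a uniformly random example and independent vectors $\xi_l$ of uniform $\pm1$ entries. With any fixed convention for the gate at zero, update simultaneously

$$W_l\leftarrow W_l-\eta_k\,\delta_la_{l-1}^\top,\qquad B_l\leftarrow B_l+\lambda\eta_k\Big(\tfrac{2}{1+\alpha}\,\phi(W_l\xi_l)\,\xi_l^\top-B_l\Big). \tag{5}$$

The second rule is the Hebbian update with decay of Akrout et al. (2019). The feedback step is a fixed and arbitrarily small multiple of the forward step.

**Theorem 5.4.** *Let $\lambda>0$, and let the positive step sizes satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Suppose the losses are definable in an o-minimal structure, as the square and cross-entropy losses are. Almost surely on the event that the forward weights of (5) stay bounded, $W_l-B_l\to0$ for every $l\ge2$, the loss converges, and every limit point of the forward weights is critical.*

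*Proof Sketch.* The law holds up to a convergent error, so $\sum\eta_km_k<\infty$ and $m_k\to0$. The forward weights then follow stochastic gradient descent with a vanishing bias. □

Finally, we count transports. Call layer $l$ *$\epsilon$-aligned* if $\|W_l-B_l\|\le\epsilon\|W_l\|$. In the next result the data may vary arbitrarily with time, even in response to the weights.

**Theorem 5.5.** *Let $\eta\equiv1$, $0<\epsilon\le\frac12$ and $\nu=-\log(1-\epsilon^2)$. Initialize with $B_l=W_l$ and $\|W_1\|<\|W_l\|$ for all $l\ge2$.*

*(a) Copy $W_l$ to $B_l$ whenever $\|W_l-B_l\|$ reaches $\epsilon\|W_l\|$. On every network and data stream, all layers stay $\epsilon$-aligned, and the number of copies of layer $l$ up to time $T$ is at most*

$$\frac1\nu\log\frac{\|W_l(0)\|^2+2c_0T}{\|W_l(0)\|^2-\|W_1(0)\|^2}.$$

*(b) There is a two-layer network, initialized in this way and trained with the square loss, with the following property. Take any protocol that keeps it $\epsilon$-aligned by changing $B_2$ at isolated times, to arbitrary values. Some stream with unit input and targets of norm at most $2$ forces at least $\nu^{-1}\log(\epsilon T/8)-1$ changes by every time $T$.*

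*Proof Sketch.* By (2), each copy multiplies $\gamma_l+R_l$ by at least $e^\nu$, while $\|W_l\|^2$ grows at most linearly in time. Conversely, a rotating target turns $W_2$ at an angular speed of order $\|W_2\|^{-2}$. No protocol can inflate $\|W_2\|^2$ at a rate faster than $e^\nu$ per change. □

The worst-case cost of alignment is thus $\nu^{-1}\log T+O(1)$ transports per layer, where $\nu\approx\epsilon^2$.

## 6. Examples

Two exactly solvable examples show the limits of these results. We report no numerical experiments.

**Rate zero fails.** Take a linear network with one hidden unit, inputs $(1,0)$ and $(0,1)$, and respective targets $(1,\epsilon)$ and $(0,2)$, where $0<\epsilon\le1$. Use the Huber loss that equals $\frac12\|f-y\|^2$ for $\|f-y\|\le2$. Start from $W_1=(1,0)$ and $W_2=B_2=(1,0)^\top$, with $\eta_0=1$ and $\rho=2$. With fixed feedback, both errors remain orthogonal to $B_2$. Hence $W_1$ never moves, and

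$$W_2(t)=(1,s(t))^\top,\qquad s(t)=\epsilon(1-e^{-t/2}).$$

The network is $\epsilon$-aligned forever. Yet the second coordinate of $G_1$ is $-s(t)$, so the limit is not critical. If the layer is instead copied at Poisson rate $\lambda$, the trajectory is the same until the first copy. The left side of (4) is then at least $\int_0^\infty e^{-\lambda t}s(t)^2dt$, which is asymptotic to $\epsilon^2/\lambda$.

**Shadowing backpropagation is expensive.** Take one input $x=1$, one hidden unit, two outputs and the square loss, with $\eta=1$ and $W_1=\|W_2\|=1$. Present the target $f+Jf$, where $J$ is the rotation by $\pi/2$. Under exact backpropagation, $\dot W_1=0$ and $\dot W_2=JW_2$. Keeping an $\epsilon$-accurate copy of this trajectory takes order $T/\epsilon$ transports. The logarithmic count in Theorem 5.5 arises because the stale copy is itself used for learning.

### 6.1. Discussion of Results

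Reducing to gradient descent when $B=W$ does not make a system stable under lag. The system $\dot w=w-2b$, $\dot b=\lambda(w-b)$ has $\dot w=-w$ when $b=w$, but it is unstable for $\lambda<1$. In ReLU networks, Theorem 5.1 prevents such an instability from persisting.

This stability has a price. Repair moves norm into the upper layers, which then rotate more slowly. On fixed data the mismatch dies out. On a drifting stream the slowing can continue forever, so Theorem 5.5 guarantees alignment but not small loss.

As for gradient descent on general data, the convergence theorems concern critical points and do not assert global optimality. They treat fully connected networks without biases, normalization layers or forward weight decay. Copying on a deterministic periodic schedule does not satisfy our tracking condition.

## 7. Conclusion

In deep ReLU networks, feedback that adapts at any positive rate recovers the convergence guarantees and the margin bias of gradient descent, whereas fixed feedback can stall at a non-critical point. Alignment can be maintained with logarithmically many transports, and no protocol does better in the worst case. Both facts follow from one conservation law. It remains open whether the safeguard (3) can be removed for unbounded trajectories, and whether similar results hold for non-homogeneous activations.

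## A. Omitted Proofs

### A.1. Proof of Theorem 5.1

Every admissible gate satisfies $A_lh_l=a_l$. For one example and $l\ge2$,

$$\langle\delta_{l-1}a_{l-2}^\top,W_{l-1}\rangle=\langle\delta_{l-1},h_{l-1}\rangle=\langle B_l^\top\delta_l,a_{l-1}\rangle=\langle\delta_la_{l-1}^\top,B_l\rangle. \tag{6}$$

Averaging gives $\langle\dot W_{l-1},W_{l-1}\rangle=\langle\dot W_l,B_l\rangle$. Between jumps, the derivative of the quantity in the theorem is therefore

$$2\langle\dot W_l,W_l\rangle-2\langle\dot W_l,B_l\rangle-2\langle M_l,\dot W_l-\dot B_l\rangle-2\langle M_l,\dot B_l\rangle=0.$$

At a jump, $W$ is continuous and the changes in $\|M_l\|^2$ and $R_l$ cancel. □

We record two further facts. Convexity gives $-\langle e_i,f(x_i)\rangle\le\mathcal L_i(0)-\mathcal L_i(f(x_i))\le c_0$, so

$$\frac{d}{dt}\|W_L\|^2=-\frac{2\eta}{n}\sum_i\langle e_i,f(x_i)\rangle\le2c_0\eta. \tag{7}$$

Also, an absolutely continuous function has derivative zero almost everywhere on its zero set. Along any absolutely continuous path $W(t)$ with fixed data, we thus have $\dot a_l=A_l\dot h_l$ for all admissible gates. This gives the chain rule

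$$\dot{\mathcal L}=\langle G,\dot W\rangle\quad\text{for every }G\in\partial\mathcal L(W). \tag{8}$$

### A.2. Proof of Theorem 5.2

**Lemma A.1.** *Suppose the feedback tracks at rate $\lambda$. At any time when all $\|e_i\|\le\Lambda$,*

$$\|F-G\|^2\le\kappa\,u^{L-2}m,\qquad\kappa=L^28^{L-2}\Lambda^2. \tag{9}$$

*Furthermore, for every $v\ge\rho^2$,*

$$\mathbb E\int_0^\infty\mathbf 1[u\le v]\,\frac mu\,dt\le\frac3\lambda\log\frac{3v}{\rho^2}. \tag{10}$$

*Proof.* The choice of $\rho$ gives $-\gamma_L\le\rho^2$ and $\gamma_l-\gamma_L\le\rho^2$. Since every $R_j\ge0$, equation (2) implies

$$m+R\le2u,\qquad\|W_l\|^2\le2u,\qquad\|B_l\|^2\le8u. \tag{11}$$

In $F_l$, replace $B_j$ by $W_j$ for one $j>l$ at a time. Each difference contains one factor $M_j$ and $L-2$ other forward or feedback matrices. Gates have operator norm at most one, so

$$\|F_l-G_l\|\le\Lambda(8u)^{(L-2)/2}\sum_{j>l}\|M_j\|.$$

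Squaring and summing over $l$ gives (9).

Next let $S=\rho^2+R$. It is non-decreasing and right-continuous, and $S\le3u$ by (11). We have $dS/S\le d\log S$, including at jumps. Hence, on every path,

$$\int_0^\infty\mathbf 1[u\le v]\,\frac{dR}{u}\le3\int_0^\infty\mathbf 1[S\le3v]\,\frac{dS}{S}\le3\log\frac{3v}{\rho^2}.$$

Put $N=R-\lambda\int m\,dt$. By (7) and (11), $u$, $m$ and $R$ are bounded by deterministic constants on bounded time intervals. The process $u$ is continuous and adapted, so $\mathbf 1[u\le v]/u$ is non-negative, bounded and predictable. Its integral against the submartingale $N$ over $[0,t]$ has non-negative mean. Letting $t\to\infty$ proves (10). □

**Step 1: a drift inequality.** We have $\eta=\beta u^{1-L}$, and $\dot u\le2c_0\eta$ by (7). Therefore

$$\frac d{dt}\frac1\eta\le\frac{2Lc_0}{u},\qquad\frac d{dt}u^L\le2Lc_0\beta.$$

The second inequality gives $\eta\ge\beta(\rho^{2L}+2Lc_0\beta t)^{-(L-1)/L}$, so $\int\eta=\infty$.

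By (8), (9) and the identity $2\langle G,F\rangle=\|G\|^2+\|F\|^2-\|F-G\|^2$,

$$\dot{\mathcal L}\le-\frac\eta2\|G\|^2-\frac\eta2\|F\|^2+\frac{\kappa\beta}2\,\frac mu .$$

By the definition of $R$ and Young's inequality,

$$dm=-2\eta\sum_{l\ge2}\langle M_l,F_l\rangle\,dt-dR\le\Big(\frac{2\eta^2}\lambda\|F\|^2+\frac\lambda2m\Big)dt-dR. \tag{12}$$

Let $V=\mathcal L+\lambda m/(4\eta)$ and substitute $dR=\lambda m\,dt+dN$. The terms in $\|F\|^2$ cancel. Since $\mu=\kappa\beta+\lambda Lc_0$, we obtain

$$dV\le\Big(-\frac\eta2\|G\|^2-\frac{\lambda^2m}{8\eta}+\frac\mu2\,\frac mu\Big)dt-\frac\lambda{4\eta}\,dN.$$

**Step 2: integration.** If $u>v$, then $u/\eta=u^L/\beta\ge8\mu/\lambda^2$, and so $\mu m/(2u)\le\lambda^2m/(16\eta)$. Consequently

$$Y(t)=V(t)+\int_0^t\Big(\frac\eta2\|G\|^2+\frac{\lambda^2m}{16\eta}\Big)ds-\frac\mu2\int_0^t\mathbf 1[u\le v]\,\frac mu\,ds$$

is a right-continuous supermartingale. Combining $\mathbb EY(t)\le V(0)$ with $V\ge0$ and (10) proves (4).

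By (10), $Y$ is bounded below by an integrable random variable, so it converges almost surely. The last integral in $Y$ is almost surely finite, and $V\ge0$. It follows that, almost surely, $\eta\|G\|^2$ and $P:=m/\eta$ are integrable over $[0,\infty)$, and $V$ converges. Fix such a path.

**Step 3: alignment and the loss.** The function $m/u\le\eta_0P/\rho^2$ is integrable. By (9), so is

$$\eta\|F\|^2\le2\eta\|G\|^2+2\kappa\beta\,m/u.$$

Dropping $-dR\le0$ from (12) gives

$$dP\le\Big(\frac{2\eta}\lambda\|F\|^2+\frac\lambda2P+2Lc_0\frac mu\Big)dt.$$

The right side is integrable and $P\ge0$, so $P$ converges. Since $P$ is integrable, its limit is zero:

$$m/\eta\to0. \tag{13}$$

In particular $m\to0$, and $\mathcal L=V-\lambda P/4$ converges.

**Step 4: limit points.** Suppose $W(t_k)\to W^*$ with $t_k\to\infty$. Since $\int\|\dot W\|^2\le\eta_0\int\eta\|F\|^2<\infty$, the weights converge to $W^*$ uniformly on the intervals $[t_k,t_k+1]$. On these intervals $\eta$ is bounded below, so the integral of $\|G\|^2$ over them tends to zero. Choose $s_k\in[t_k,t_k+1]$ with $G(s_k)\to0$. The graph of $\partial\mathcal L$ is closed, so $0\in\partial\mathcal L(W^*)$. □

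### A.3. Proof of Theorem 5.3

Fix a path satisfying (13) and the hypothesis on the loss. Define

$$\psi(s)=\log(1+e^{-s}),\qquad q_i=y_if(x_i),\qquad q=\psi^{-1}(n\mathcal L),\qquad r=\|W\|.$$

Then $q\le\min_iq_i\le r^L$, and eventually $q\ge q_0$ for some $q_0>0$. Put $p_i=\psi'(q_i)/\psi'(q)\in(0,1]$. Since $|\psi'|=1-e^{-\psi}$ and $s\mapsto1-e^{-s}$ is subadditive on $[0,\infty)$, we have $\sum_ip_i\ge1$.

**Step 1: the size of the perturbation.** Let $g_i\in\partial q_i(W)$ be the backpropagation gradient of $q_i$ for the current gates. Set $g=\sum_ip_ig_i$ and $\omega=\eta|\psi'(q)|/n$. Then $-\eta G=\omega g$, and we can write

$$\dot q=\langle g,\dot W\rangle,\qquad\dot W=\omega(g+\zeta),\qquad\zeta=\frac{n\,(G-F)}{|\psi'(q)|}.$$

Apply (9) with $\Lambda=|\psi'(q)|$ and use (13). This gives

$$\|\zeta\|=O\big(u^{(L-2)/2}\sqrt m\big)=o(u^{-1/2}),$$

which is $o(1/r)$ by (11).

Homogeneity gives $\langle g_i,W\rangle=Lq_i$, so the radial part of $g$ satisfies $g_r:=\langle g,W\rangle/r\ge Lq/r$. Hence, for all large $t$,

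$$\chi:=\frac{\|\zeta\|}{g_r}\le\frac{q_0}{3q}\le\frac13.$$

**Step 2: a monotone margin.** Define $\tau\ge0$ by $\|g\|^2=(1+\tau^2)g_r^2$. Then

$$(1-\chi)\omega g_r\le\dot r\le(1+\chi)\omega g_r,\qquad\dot q\ge(1-\chi)\,\omega\,(1+\tau^2)g_r^2 .$$

Since $(1+\chi)/(1-\chi)\le1+3\chi\le1+q_0/q$, these inequalities give

$$\Big(1+\frac{q_0}q\Big)\frac{\dot q}q\ge L(1+\tau^2)\frac{\dot r}r .$$

Equivalently, the corrected margin $\Gamma=qe^{-q_0/q}/r^L$ satisfies

$$\frac d{dt}\log\Gamma\ge L\tau^2\frac d{dt}\log r\ge0.$$

As $\Gamma\le1$, we conclude that, from some time on, $\int\tau^2\,d\log r<\infty$ and $q\ge\Gamma_0r^L$ for a constant $\Gamma_0>0$.

If $r$ were bounded, then $q$ and $u$ would be bounded and $\omega$ would be bounded away from zero. Then $\dot r\ge\frac23\omega Lq_0/r$ would be bounded away from zero, a contradiction. Thus $r\to\infty$. It follows that $q\to\infty$, $\mathcal L\to0$ and $\chi\to0$.

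**Step 3: the KKT conditions.** Use $s=\log r$ as time. The direction $U=W/r$ satisfies $\|dU/ds\|\le\frac32(\tau+\chi)$. Suppose $U(s_k)\to\bar U$ with $s_k\to\infty$. Since $\tau^2$ is integrable and $\chi\to0$, the direction converges to $\bar U$ uniformly on $[s_k,s_k+1]$. These intervals contain times at which $\tau\to0$.

At such times, pass to a subsequence on which $p_i\to\bar p_i$ and $g_i/r^{L-1}\to\bar g_i$. We have $g_i/r^{L-1}\in\partial q_i(U)$, so $\bar g_i\in\partial q_i(\bar U)$. Because $\tau\to0$ and $g_r/r^{L-1}\ge L\Gamma_0$,

$$\sum_i\bar p_i\bar g_i=c\,\bar U\quad\text{for some }c>0.$$

Let $\bar q=\min_iq_i(\bar U)\ge\Gamma_0$. If $q_i(\bar U)>\bar q$, then along the subsequence

$$p_i=\frac{1+e^q}{1+e^{q_i}}\le2\exp\big(\min_jq_j-q_i\big)\to0.$$

So $\bar U/\bar q^{1/L}$ is feasible. By homogeneity, it is a non-negative combination of generalized gradients of its active constraints. These are the KKT conditions. □

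### A.4. Proof of Theorem 5.4

We use two published results, in the following special forms.

**Fact 1** (Morse–Sard theorem of Bolte & Pauwels, 2021). Let $\mathcal L$ be locally Lipschitz and definable. Let $D$ be a definable, locally bounded set-valued map with non-empty compact values and closed graph, which satisfies the chain rule (8) for $\mathcal L$. Then $\mathcal L$ takes finitely many values on $\{W:0\in D(W)\}$.

**Fact 2** (Davis et al., 2020, Theorem 3.2). Let $D$ be locally bounded, with non-empty convex values and closed graph. Let $\mathcal L$ be continuous and bounded below, with finitely many values on $\{0\in D\}$. Suppose that $\mathcal L$ is non-increasing along solutions of $\dot W\in-D(W)$, and non-constant along those with $0\notin D(W(0))$. Let a bounded sequence satisfy

$$W^{k+1}=W^k-\eta_k(G^k+E^k+\Xi^k),$$

with step sizes as in Theorem 5.4, $G^k\in D(W^k)$, $E^k\to0$, and $\sum\eta_k\Xi^k$ convergent. Then $\mathcal L(W^k)$ converges and every limit point satisfies $0\in D$.

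**Step 1: localization.** Eventually $\lambda\eta_k\le1$, so the feedback update is a convex combination. Bounded forward weights therefore imply bounded feedback.

Stop the process when $(W,B)$ leaves a ball of integer radius. Before that time, all increments are $O(\eta_k)$. Any martingale with such increments is bounded in $L^2$ and converges almost surely. Taking a union over radii, the martingales below converge almost surely on the event in the theorem.

**Step 2: alignment.** Write $\phi(s)=\frac{1+\alpha}2s+\frac{1-\alpha}2|s|$. The symmetry of $\xi_l$ gives

$$\mathbb E\big[\phi(W_l\xi_l)\xi_l^\top\big]=\tfrac{1+\alpha}2W_l.$$

So the increment $\Delta B_l$ has conditional mean $\lambda\eta_kM_l$.

Consider the quadratic form $Z=\|W_L\|^2-\|W_1\|^2-m$. By (6), summed over layers, its derivative in the direction of the forward update is zero for every example. Hence

$$Z_{k+1}-Z_k=2\sum_{l\ge2}\langle M_l,\Delta B_l\rangle+O(\eta_k^2)=2\lambda\eta_km_k+d_k+O(\eta_k^2),$$

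where the $d_k$ are martingale differences of size $O(\eta_k)$. Since $Z_k$ is bounded, $\sum\eta_km_k<\infty$.

We also have $|m_{k+1}-m_k|\le C\eta_k$ for some $C$. Whenever $m_k\ge2\sigma>0$, the mismatch stays at least $\sigma$ over subsequent steps of total size at least $\sigma/C$. These steps contribute at least $\sigma^2/C$ to $\sum\eta_km_k$. This cannot happen for arbitrarily large $k$, so $m_k\to0$.

**Step 3: convergence.** Let $F^k$ and $G^k$ be the full-batch FA and backpropagation updates at step $k$. The forward iteration has the form in Fact 2, with $E^k=F^k-G^k$ and with $\Xi^k$ the sampling noise. Boundedness and $m_k\to0$ give $E^k\to0$. The series $\sum\eta_k\Xi^k$ converges by Step 1.

Take $D=\partial\mathcal L$. It is definable, so Fact 1 applies. By (8), solutions of $\dot W\in-D(W)$ satisfy $\dot{\mathcal L}=-\|\dot W\|^2$. If the loss is constant along such a solution, then $W$ is constant and $0\in D(W(0))$. Fact 2 now gives the result. □

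### A.5. Proof of Theorem 5.5

**(a)** The rule keeps every layer $\epsilon$-aligned, and every $R_j$ is non-decreasing. Here $\gamma_l=\|W_l(0)\|^2-\|W_1(0)\|^2>0$. Let $S=\gamma_l+R_l$, so that $S\le\|W_l\|^2$ by (2). At a copy of layer $l$,

$$S(t)-S(t^-)=\epsilon^2\|W_l(t)\|^2\ge\epsilon^2S(t).$$

Thus $S(t)\ge e^\nu S(t^-)$, and after $K$ copies $S\ge\gamma_le^{\nu K}$. On the other hand, (2) and (7) give, for $t\le T$,

$$\|W_l(t)\|^2\le\|W_L(t)\|^2+\gamma_l-\gamma_L\le\|W_l(0)\|^2+2c_0T.$$

Comparing the two bounds proves the claim. It also shows that copy times cannot accumulate.

**(b)** Take one input $x=1$, one hidden unit and two outputs, with loss $\frac12\|f-y\|^2$. Write $w=W_1\in\mathbb R$, $z=W_2\in\mathbb R^2$ and $b=B_2\in\mathbb R^2$. Start from $w=1/\sqrt2$, $\|z\|^2=2$ and $b=z$. With $J$ the rotation by $\pi/2$, present the target

$$y=wz+d,\qquad d=\frac{Jp}{\|p\|},\qquad p=\|z\|^2b+w^2z.$$

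Alignment implies that $b\ne0$, and that the angle between $z$ and $b$ is at most $\arcsin\epsilon\le\pi\epsilon/3\le\pi/6$. So $p\neq0$, and $p$ makes an angle of at most $\pi/6$ with $z$.

While $w>0$, the dynamics are $\dot w=\langle b,d\rangle$ and $\dot z=wd$. Hence

$$\frac d{dt}\big(w^2\|z\|^2\big)=2w\langle p,d\rangle=0.$$

Therefore $w\|z\|=1$ for all time, $w$ stays positive, and $\|y\|\le2$.

Put $Q=\|z\|^2$. The vector $z$ turns counterclockwise with angular velocity

$$\frac{\langle Jz,\dot z\rangle}{Q}=\frac{w\langle z,p\rangle}{Q\,\|p\|}\ge\frac{\sqrt3}{2Q}.$$

While $b$ is constant, $z$ can turn by at most $2\pi\epsilon/3$. An interval without a change therefore has length at most $3\epsilon\sup Q$, with the supremum taken over that interval.

Equation (2) reads $Q=\frac32+\frac1Q+\|z-b\|^2+R$. If $Q\ge1$, it gives $e^{-\nu}Q\le\frac52+R$. Whatever new value the protocol chooses, a change increases $R$ by at most $\epsilon^2Q$. Since $1+\epsilon^2e^\nu=e^\nu$, induction on $k$ shows that between the $k$-th change and the next,

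$$\tfrac52+R\le\tfrac52e^{\nu k},\qquad Q\le\tfrac52e^{\nu(k+1)}.$$

The second bound is trivial when $Q<1$. If there are $K$ changes by time $T$, then

$$T\le\frac{15\epsilon}2\sum_{k=0}^Ke^{\nu(k+1)}\le\frac{15\epsilon}{2}\cdot\frac{e^{\nu(K+1)}}{1-e^{-\nu}}\le\frac8\epsilon\,e^{\nu(K+1)}.$$

Hence $K\ge\nu^{-1}\log(\epsilon T/8)-1$. □
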